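# A sharp integrability threshold on the viscosity for the controllability of the linearized Korteweg–de Vries–Burgers equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cerpa, Montoya and Zhang proved controllability results for the Korteweg–de Vries–Burgers equation with mixed boundary conditions and a bounded time-dependent viscosity $\nu\ge\nu_0>0$. We determine how far boundedness can be relaxed for the linearized system, when its first-order coefficient ranges over the energy space and the control region stays away from the left endpoint. Let $\Phi$ be increasing, with $\Phi(\lambda)\ge\sqrt\lambda$ for large $\lambda$. Null controllability holds for all such coefficients and all viscosities with $e^{\Phi(\nu)}\in L^1$ if and only if $\int_1^\infty\Phi(\lambda)\lambda^{-2}d\lambda=\infty$. In particular, it fails for a viscosity that belongs to every $L^p$, $p<\infty$. The coefficient in this example is real and continuous, but is not claimed to be an uncontrolled trajectory. When the integral diverges, we also prove local exact controllability to trajectories for the nonlinear equation.

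**Keywords:** Korteweg–de Vries–Burgers equation, controllability, unique continuation, Carleman estimates.

## 1. Introduction

The Korteweg–de Vries equation describes long waves whose steepening is balanced by dispersion. Its controllability was studied by Russell and Zhang [16] on the circle and by Rosier [15] on an interval. Carleman estimates later gave null controllability with boundary controls [7] and with internal controls [2]. Adding a viscous term leads to the Korteweg–de Vries–Burgers (KdVB) equation. For constant viscosity, related control problems are treated in [6, 8].

Cerpa, Montoya and Zhang [3] allowed the viscosity to depend on time. Let $Q=(0,L)\times(0,T)$, let $\omega\subset(0,L)$ be nonempty and open, and write
$$P=\partial_t+\partial_x^3-\nu(t)\partial_x^2,\qquad \nu(t)\ge\nu_0>0.$$
They considered
$$Py+yy_x=v1_\omega\ \text{ in }Q,\qquad y(\cdot,0)=y_0, \tag{1.1}$$
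with the mixed boundary conditions
$$y(0,t)=y(L,t)=0,\qquad y_x(0,t)=y_x(L,t). \tag{1.2}$$
The linearized system and its adjoint, both subject to (1.2), are
$$Py+(\overline y y)_x=v1_\omega,\qquad y(\cdot,0)=y_0, \tag{1.3}$$
$$-\varphi_t-\varphi_{xxx}-\nu(t)\varphi_{xx}-\overline y\varphi_x=0. \tag{1.4}$$
For $\nu\in L^\infty(0,T)$ and any $\overline y\in C([0,T];L^2)\cap L^2(0,T;H^1)$, Theorem 1.1 of [3] is a Carleman estimate for (1.4). It yields the null controllability of (1.3), and then the local exact controllability to trajectories of (1.1).

The initial value problem is well posed for every integrable $\nu$, and increasing $\nu$ only adds dissipation. One might therefore expect the boundedness of $\nu$ to be a technical assumption. We show that it cannot be replaced by any condition $\nu\in L^p$ with $p<\infty$, and we find the exact threshold.

Put $Y=L^\infty(0,T;L^2(0,L))\cap L^2(0,T;H^1(0,L))$. Let $\mathcal K(\nu,\overline y)\in[0,\infty]$ be the cost of null controllability of (1.3) with $L^2$ data and controls. By duality, it is the best constant in
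$$\|\varphi(\cdot,0)\|_{L^2(0,L)}\le\mathcal K\,\|\varphi\|_{L^2(\omega\times(0,T))}. \tag{1.5}$$
Throughout, $\Phi:[0,\infty)\to[0,\infty)$ is continuous and strictly increasing, $\Phi(0)=0$, and $\Phi(\lambda)\ge\sqrt\lambda$ for large $\lambda$. We set
$$\mathcal V_\Phi=\Big\{\nu\ge\nu_0:\ \int_0^Te^{\Phi(\nu(t))}dt<\infty\Big\}\subset\bigcap_{p<\infty}L^p(0,T).$$

We proceed in two stages.

**i)** We construct a counterexample.

**Theorem 1.1.** *Assume that $\int_1^\infty\Phi(\lambda)\lambda^{-2}d\lambda<\infty$, and let $0<\ell<L$. There exist $\nu\in\mathcal V_\Phi$, a real function $\overline y\in C(\overline Q)\cap L^2(0,T;H^1(0,L))$, and a solution $\varphi$ of (1.4), (1.2) such that*
$$\varphi=0\ \text{ on }[\ell,L]\times[0,T],\qquad \varphi(\cdot,t)\not\equiv0\ \text{ for every }t\in[0,T].$$
*If $\omega\subset(\ell,L)$, then (1.3) is neither null controllable nor approximately controllable in time $T$. Moreover, for all large $\lambda$,*
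$$\mathcal K(\min\{\nu,\lambda\},\overline y)\ge e^{\Phi(\lambda)}. \tag{1.6}$$

**ii)** We prove that its integrability cannot be improved.

**Theorem 1.2.** *Assume that $\int_1^\infty\Phi(\lambda)\lambda^{-2}d\lambda=\infty$. Let $\nu\in\mathcal V_\Phi$, and let $\omega$ be any nonempty open subset of $(0,L)$.*

*(a) For every $\overline y\in Y$, system (1.3) is null controllable and approximately controllable in time $T$. The cost $\mathcal K(\nu,\cdot)$ is bounded on bounded subsets of $Y$.*

*(b) Let $\overline y$ solve (1.1)–(1.2) with $v=0$. There is $\delta>0$ such that, if $\|y_0-\overline y(\cdot,0)\|_{L^2}\le\delta$, some $v\in L^2(\omega\times(0,T))$ gives a solution of (1.1)–(1.2) with $y(\cdot,T)=\overline y(\cdot,T)$.*

Thus controllability holds if $e^{c\nu}\in L^1$ for some $c>0$, and in particular if $\nu\in BMO$. For (1.3) it can fail although $e^{\nu^\gamma}\in L^1$ for every $\gamma<1$. The bound (1.6) concerns bounded viscosities, so it lies within the framework of [3]. It shows that, for one fixed $\overline y$, the cost can be as large as $\exp(\lambda/\log^2\lambda)$ with $\nu_0\le\nu\le\lambda$.

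The coefficient $\overline y$ in Theorem 1.1 satisfies the hypothesis of the Carleman estimate of [3]. It is built together with $\nu$, and we do not claim that it solves the uncontrolled equation. So we do not decide whether the nonlinear statement (b) can fail below the threshold.

The example rests on the following mechanism. A wave packet of frequency $\xi$ travels at speed $3\xi^2$ and is damped at rate $\nu\xi^2$. Over a distance $d$ it therefore loses a factor $e^{-\nu d/3}$, whatever its frequency (compare [1]). While $\nu$ is moderate, a packet emitted where the solution is large can reach a place where the solution is tiny. There it dominates, and its product with a small coefficient corrects the slowly varying part of the solution. A spike of $\nu$, of height $M$ and duration less than $\xi^{-2}$, then erases the packet within a distance of order $(\log\xi)/M$. The condition $\nu\in\mathcal V_\Phi$ allows $\log\xi=\Phi(M)$. Infinitely many such layers fit into a bounded interval when the integral converges.

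Gluing waves and defining a coefficient by division goes back to Cohen and Pliś (see [9, Section 13.6]) and to Meshkov [13]. It has been applied to observability in [5] and, recently, in [11]. Extracting a slow term from a product of two oscillations is borrowed from convex integration. Integral thresholds of a similar kind occur for backward uniqueness [4] and for degenerate Beltrami equations [10]. We know of no earlier controllability result, positive or negative, for the KdVB equation with unbounded viscosity.

Section 2 treats well-posedness, and Section 3 proves Theorem 1.1. Section 4 contains a Carleman inequality whose parameter is linear in $\|\nu\|_{L^\infty}$, and deduces unique continuation from it. Sections 5 and 6 prove the two parts of Theorem 1.2.

## 2. Well-posedness

Set $u(x,t)=\varphi(L-x,T-t)$ and $b(x,t)=\overline y(L-x,T-t)$. After reversing time in $\nu$ and reflecting $\omega$, equation (1.4) becomes
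$$Pu+bu_x=0\ \text{ in }Q,\qquad u\text{ satisfies (1.2)}. \tag{2.1}$$
We use this form in Sections 3–5. We write $\|\cdot\|$ for the $L^2$ norm in $x$, and $CH^k$, $L^pH^k$ for spaces of functions of $t$ with values in $H^k$.

Let $\Psi=\Phi^{-1}$, so that $\Psi(h)\le h^2$ for large $h$. By Fubini's theorem and monotonicity, for any $c>0$ and $q>1$,
$$\int_1^\infty\frac{\Phi(\lambda)}{\lambda^2}d\lambda<\infty\iff\int_1^\infty\frac{dh}{\Psi(h)}<\infty\iff\sum_{j\ge0}\frac{q^j}{\Psi(cq^j)}<\infty. \tag{2.2}$$
For $\nu\in\mathcal V_\Phi$ and $1\le p<\infty$, the inequalities of Hölder and Chebyshev give
$$\|(\nu-\lambda)_+\|_{L^p}\le C_p\,e^{-\Phi(\lambda)/(2p)}. \tag{2.3}$$

The operator $A=-\partial_x^3$, with domain $D(A)=\{u\in H^3\cap H_0^1:u'(0)=u'(L)\}$, is skew-adjoint and has compact resolvent. Put $\Lambda=(1-A^2)^{1/6}$. Interpolating the inclusions $H_0^3\subset D(A)\subset H^3$ with $L^2$ (see [12]), and using the density of $D(A)$ in $D(\Lambda^r)$, we get
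$$D(\Lambda^r)=H_0^r(0,L),\qquad 0\le r<\tfrac32,\ r\ne\tfrac12. \tag{2.4}$$

A *solution* is a function $u\in L^\infty L^2$ with $\sqrt\nu\,u\in L^2H_0^1$ that satisfies the equation when tested against $D(A)$.

**Proposition 2.1.** *Let $\nu_0\le\nu\in L^1(0,T)$, $b\in Y$ and $f\in L^2(Q)$. Let $\mathcal Bu$ denote $bu_x$ or $(bu)_x$. For each initial datum in $L^2$, the equation $Pu+\mathcal Bu=f$ with (1.2) has a unique solution. It belongs to $CL^2$, and for $t'\le t$,*
$$\|u(t)\|^2+\int_{t'}^t\nu\|u_x\|^2\le C\big(\|u(t')\|^2+\|f\|^2_{L^2(Q)}\big), \tag{2.5}$$
*where $C$ depends only on $L,T,\nu_0$ and a bound for $\|b\|_Y$. If $u$ solves (2.1) and $\psi$ is smooth with $\psi(0)=\psi(L)$, then*
$$\frac d{dt}\int_0^L\psi u^2=\int_0^L\big[-(3\psi'+2\nu\psi)u_x^2+(\psi'''+\nu\psi'')u^2-2\psi buu_x\big]. \tag{2.6}$$

*Proof.* Let $\Pi_n$ be the spectral projection of $\Lambda$ on $[1,n]$. It commutes with $A$. By (2.4), it converges strongly to the identity in $L^2$, $H_0^1$ and $H^{-1}$. We have $|\langle\mathcal Bu,u\rangle|\le\|b\|_{L^\infty_x}\|u\|\|u_x\|$ and $Y\subset L^4L^\infty$. Hence the Galerkin method gives a solution satisfying (2.5) with $t'=0$.

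For any solution, $u_n=\Pi_nu$ satisfies $u_n'=Au_n+\Pi_nF$, where $F=\nu u_{xx}-\mathcal Bu+f$ and $\nu^{-1/2}F\in L^2H^{-1}$. The energy identity for $u_n-u_{n'}$ shows that $(u_n)$ is Cauchy in $CL^2$. Pairing with $u_n$ and passing to the limit gives (2.5) and uniqueness. Pairing with $\psi u_n$ gives (2.6), since the boundary term $[\psi u_{n,x}^2]_0^L$ vanishes. ∎

The same argument justifies the duality identity between (1.3) and (1.4):
$$\int_0^Ly\varphi\,dx\,\Big|_{t=0}^{t=T}=\iint_{\omega\times(0,T)}v\varphi. \tag{2.7}$$

**Lemma 2.2.** *There is $\sigma\in(0,1/4)$, depending only on $L$, such that solutions of (2.1) satisfy*
$$\sup_{t\ge t_2}\|u(t)\|_{H^\sigma}^2+\int_{t_2}^T\nu\|u\|_{H^{1+\sigma}}^2\le C(t_2-t_1)^{-\sigma}\|u(t_1)\|^2,\qquad t_1<t_2,$$
*with $C$ as in Proposition 2.1.*

*Proof.* Let $w$ be real and in the range of $\Pi_n$. The function $F(z)=\int_0^L(\Lambda^{-z}w)_x(\Lambda^zw)_x$ is entire. By (2.4) and the duality between $H^r$ and $H^{-r}$ for $|r|\le1/4$, we have $|F(z)|\le C\|w_x\|^2$ for $|z|\le1/4$. Since $F(0)=\|w_x\|^2$, Schwarz's lemma gives $F(\sigma)\ge\frac12\|w_x\|^2$ for a small $\sigma$ independent of $w$ and $n$.

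Now let $u$ be a Galerkin solution. Test its equation with $\Lambda^{2\sigma}u$ and take $w=\Lambda^\sigma u$ above. Since $\|\Lambda u\|\|\Lambda^{2\sigma}u\|\le\|\Lambda^\sigma u\|\|\Lambda^{1+\sigma}u\|$, we obtain
$$\frac d{dt}\|\Lambda^\sigma u\|^2+c\,\nu\|\Lambda^{1+\sigma}u\|^2\le C\|b\|_{L^\infty_x}^2\|\Lambda^\sigma u\|^2.$$
By (2.5) and interpolation, some $t'\in(t_1,t_2)$ satisfies $\|\Lambda^\sigma u(t')\|^2\le C(t_2-t_1)^{-\sigma}\|u(t_1)\|^2$. Apply Gronwall's lemma from $t'$, with the Galerkin scheme started at $t_1$, and pass to the limit. ∎

## 3. Failure of unique continuation

In this section the quantities in (2.2) are finite, and $a=L-\ell$. We construct $\nu$, $b$ and a solution of (2.1) that vanishes for $x\le a$.

### 3.1. The viscosity

Fix $n=2000$, $m=50n$ and $q=2^{1/n}$. Define
$$h_j=q^j,\qquad \xi_j=e^{h_j},\qquad \rho_j=\xi_j^{-200},$$
$$d_j=3000\sum_{i\ge0}q^{-|i-j|/2}\frac{h_i}{\Psi(h_i)},\qquad M_j=\frac{3000h_j}{d_j},\qquad x_j=a+\sum_{i\ge j}d_i.$$
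By (2.2), $\sum d_j<\infty$, so $x_j\downarrow a$. We have $\xi_{j+n}=\xi_j^2$ and
$$q^{-1/2}\le\frac{d_{j+1}}{d_j}\le q^{1/2},\qquad q^{1/2}M_j\le M_{j+1},\qquad M_j\le\Psi(h_j),\qquad M_j+\frac1{d_j}\le Ch_j^2,$$
$$\xi_j^{-0.7}\le\rho_i/\rho_j\le\xi_j^{0.7}\quad\text{for }|i-j|\le10. \tag{3.1}$$

We choose a large integer $J_0$, and afterwards a much larger integer $J_1$. Constants do not depend on $j$ or $J_1$. Except in Section 3.4, they do not depend on $J_0$ either. At level $j$ we use two conventions.

- $X\lessapprox X'$ means $X\le Ch_j^CX'$, where $C$ may depend on the number of derivatives involved.
- A function is *negligible* if its $H^k_x$ norm is $O(\xi_j^{-p})$ for all $k$ and $p$, uniformly in time.

Put $\kappa_j=d_j/(30\xi_j^2)$ and $D_j=x_{j-n}-x_{j+4}\le3nd_j$. For $j\ge J_0$, divide $(0,T)$ into $n_j=\lceil\xi_{j-m}\rceil$ open cells of length $\tau_j=T/n_j$. In the $l$-th cell choose a *window*
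$$I_{jl}=\big[t_{jl}-D_j/(3\xi_j^2),\ t_{jl}+3\kappa_j\big],\qquad |I_{jl}|\le\xi_j^{-2}.$$
We require that windows of distinct levels $i,j$ be disjoint whenever $|i-j|\le m$. This can be arranged by induction. Indeed, a cell of level $j$ meets at most $2m$ windows of the preceding $m$ levels, and each has length at most $\xi_{j-m}^{-2}\ll\tau_j$.

Let $\vartheta_j$ be a smooth function of $t$ that, for every $l$,

- increases from $0$ to $1$ on $[t_{jl},t_{jl}+\kappa_j]$,
- equals $1$ on $[t_{jl}+\kappa_j,t_{jl}+2\kappa_j]$,
- decreases to $0$ on $[t_{jl}+2\kappa_j,t_{jl}+3\kappa_j]$,

and vanishes elsewhere. For $j<J_1$ set $\mu_j=0$ and $\nu_j=\nu_0$. For $j\ge J_1$ set
$$\mu_j=\vartheta_j(M_j-\nu_{j-1}),\qquad \nu_j=\nu_{j-1}+\mu_j.$$
Finally, let $\nu=\lim\nu_j$. For $j\ge J_0$,
$$\nu_0\le\nu_j\le M_j,\qquad 0\le\mu_j\le M_j,\qquad |\operatorname{supp}\vartheta_j|\le\xi_j^{-7/4},\qquad \|\mu_j\|_{L^1}\le\xi_j^{-3/2}. \tag{3.2}$$
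Almost every $t$ lies in finitely many of these supports, and $e^{\Phi(M_j)}\le\xi_j$. Hence
$$\int_0^Te^{\Phi(\nu)}\le Te^{\Phi(\nu_0)}+\sum_j\xi_j^{-3/4}<\infty.$$
So $\nu\in\mathcal V_\Phi$, with a uniform bound in $L^4$. In particular,
$$N(t,t'):=\int_{t'}^t\nu\le C(t-t')^{3/4}. \tag{3.3}$$

For $j\ge J_1$, the viscosity is weak in the first part of each window and strong afterwards:
$$\xi_j^2N\big(t_{jl},\,t_{jl}-D_j/(3\xi_j^2)\big)\le h_j,\qquad \xi_j^2N(t_{jl}+2\kappa_j,\,t_{jl})\ge100h_j. \tag{3.4}$$
The second inequality follows from $\xi_j^2M_j\kappa_j=100h_j$. On the interval in the first one, $\nu=\nu_{j-m-1}+\sum_{i>j+m}\mu_i$. The first term contributes at most $M_{j-m}D_j/3\le2^{-25}\cdot3000\,n\,h_j<h_j/2$. The sum contributes $o(1)$, by (3.2).

### 3.2. Cutoffs and wave packets

An ordinary spatial cutoff creates an error proportional to $\nu(t)$, which is unbounded. The next lemma removes such errors without spreading supports. It uses an infinite convolution, as in [9, Theorem 1.3.5].

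**Lemma 3.1.** *Let $j\ge J_0$ and let $I\subset[0,T]$ be a closed interval. There is a linear operator $K_j$ such that, for $F\in L^1(I;H^{k+4}(\mathbb R))$,*
$$\|K_jF\|_{CH^{k+4}}+\|PK_jF-F\|_{CH^k}\le CM_j\|F\|_{L^1H^{k+4}},\qquad \|K_jF\|_{CH^{k+4}}\le\|F\|_{L^1H^{k+4}}.$$
*Both $K_jF$ and $PK_jF-F$ are continuous in time and vanish at the left end of $I$. Their spatial supports lie within distance $C\xi_j^{-3/4}$ of that of $F$.*

*Proof.* Put $\varepsilon_i=2\xi_i^{-3/4}$, $N_i=\int_{t'}^t\mu_i$ and $g_i(\eta)=2\varepsilon_i^{-2}(1-\cos\varepsilon_i\eta)$. Since $N_i\le\varepsilon_i^2/4$, the function $1-N_ig_i$ is the Fourier transform of a probability measure on $\{0,\pm\varepsilon_i\}$. Therefore
$$\Sigma(t,t',\eta)=\prod_{i>j}(1-N_ig_i)$$
is the transform of a probability measure supported in $|x|\le\sum_{i>j}\varepsilon_i\le C\xi_j^{-3/4}$. Define $\widehat{K_jF}(t)=\int_{\min I}^t\Sigma(t,t',\cdot)\widehat F(t')\,dt'$. We have
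$$\partial_t\Sigma+(\nu-\nu_j)\eta^2\Sigma=\sum_{i>j}\mu_i(t)\,(\eta^2-g_i-N_ig_i\eta^2)\prod_{i'>j,\ i'\ne i}(1-N_{i'}g_{i'}).$$
The $i$-th term is continuous and bounded by $M_i\varepsilon_i^2\eta^4$, and $\sum M_i\varepsilon_i^2<\infty$. The remaining part of $PK_jF-F$ is $(\partial_x^3-\nu_j\partial_x^2)K_jF$, where $\nu_j$ is smooth and at most $M_j$. ∎

All spatial cutoffs $\chi$ at level $j$ will have derivatives $\lessapprox1$. Define
$$\mathcal C_\chi W=\chi W-K_j([P,\chi]W).$$
By Lemma 3.1, the functions $\mathcal C_\chi W-\chi W$ and $P\mathcal C_\chi W-\chi PW$ are continuous in time. They are supported within $C\xi_j^{-3/4}\ll d_j$ of $\operatorname{supp}\chi'$, and
$$\|\mathcal C_\chi W-\chi W\|_{CH^{k+4}}+\|P\mathcal C_\chi W-\chi PW\|_{CH^k}\lessapprox\sup_t\|W\|_{H^{k+6}(\operatorname{supp}\chi')}. \tag{3.5}$$

Let $S(t,t')$ be the solution operator of $P$ on the line. Its symbol is $e^{\mathrm i\eta^3(t-t')-\eta^2N}$, with $N=N(t,t')$. It is a contraction on every $H^k$, and (3.3) gives
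$$\|S(t,t')f-f\|_{H^k}\le C(t-t')^{3/4}\|f\|_{H^{k+3}}. \tag{3.6}$$

**Lemma 3.2.** *Let $\|f\|_{H^k}\lessapprox1$ for all $k$. Assume one of the following:*

- *$\eta=0$, $0\le t-t'\le2\tau_j$ and $\epsilon=\tau_j^{3/4}$;*
- *$\eta\in\{\xi_j,2\xi_j\}$, $0\le t-t'\le\xi_j^{-2}$ and $\epsilon=\xi_j^{-1/2}$.*

*The operator $\mathcal R=-(t-t')(\partial_x^3+3\mathrm i\eta\partial_x^2)+N(\partial_x^2+2\mathrm i\eta\partial_x)$ has coefficients $O(\epsilon)$. For every $p$,*
$$S(t,t')(e^{\mathrm i\eta x}f)=e^{\mathrm i\eta x+\mathrm i\eta^3(t-t')-\eta^2N}\sum_{\alpha<p}\frac{(\mathcal R^\alpha f)(x+3\eta^2(t-t'))}{\alpha!}$$
*up to an error whose $H^k$ norm is $\lessapprox(1+\eta)^k\epsilon^p$.*

*Proof.* The bound on the coefficients follows from (3.3). The formula is exact with $e^{\mathcal R}$ in place of its Taylor polynomial. The symbol $z$ of $\mathcal R$ satisfies $\operatorname{Re}z\le\eta^2N$. Hence $e^{-\eta^2N}\,|e^z-\sum_{\alpha<p}z^\alpha/\alpha!|\le|z|^p$. ∎

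In both cases $\epsilon\le C\xi_j^{-c}$ for a fixed $c>0$. So the packet is negligible outside the translated support of $f$.

### 3.3. An increasing approximate solution

Fix a smooth nondecreasing function $\theta$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. The functions
$$\chi_j(x)=\theta\Big(\frac{x-x_{j+1}}{d_j}\Big)-\theta\Big(\frac{x-x_j}{d_{j-1}}\Big)$$
form a partition of unity to the right of $a$, with $\operatorname{supp}\chi_j\subset[x_{j+1},x_{j-1}]$. For $x>a$ near $a$, define
$$U'(x)=\exp\Big(-200\sum_jh_j\chi_j(x)\Big),\qquad U(x)=\int_a^xU'.$$
In this region $U'$ is nondecreasing and $U'(x_j)=\rho_j$. Also $|U^{(k)}|\lessapprox U'$ on $[x_{j+2},x_{j-2}]$ for every $k\ge0$.

Continue $U$ smoothly to $(a,L]$ so that, for some $x_*\in(a,L)$:

- $U'>0$ on $(a,x_*)$, $U'<0$ on $(x_*,L)$, and $U(L)=0$;
- $U'=1-e^{\nu_0(x-x_*)}$ near $x_*$, and $U'=e^{\nu_0(x-L)}-1$ near $L$.

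Then $U'''=\nu_0U''$ near both zeros of $U'$. The function $U$ is fixed before $J_0$ is chosen.

For $j\ge J_0$, put $U_j=\chi_jU$ and $t_{j0}=0$. Let $\tilde\chi_j$ equal $1$ on $[x_{j+1},x_{j-1}]$ and be supported within $d_j/2$ of this interval. On $[t_{jl},t_{jl}+2\tau_j]\cap[0,T]$, define
$$V_{jl}=\mathcal C_{\tilde\chi_j}\big(S(t,t_{jl})U_j\big).$$
This function is supported in $[x_{j+2},x_{j-2}]$. By Lemma 3.2 and (3.5), both $V_{jl}-S(t,t_{jl})U_j$ and $PV_{jl}$ are continuous and negligible.

We switch rapidly from each of these functions to the next. Put $\theta_{jl}(t)=\theta(\xi_j^{40}(t-t_{jl}))$ for $1\le l\le n_j$, together with $\theta_{j0}=1$ and $\theta_{j,n_j+1}=0$. Set $V_j=\sum_{l=0}^{n_j}(\theta_{jl}-\theta_{j,l+1})V_{jl}$. Then
$$PV_j=\sum_{l\ge1}\theta_{jl}'Z_{jl}+r_j,\qquad Z_{jl}=V_{jl}-V_{j,l-1}, \tag{3.7}$$
where $r_j$ is continuous and negligible. We call $\theta_{jl}'Z_{jl}$ a *pulse*. It is supported in $[x_{j+2},x_{j-2}]\times I_{jl}$, and $\|Z_{jl}\|_{H^k}\lessapprox\rho_{j-1}$ for all $k$.

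The Taylor polynomial in Lemma 3.2 is a differential operator. It therefore gives the pointwise bound
$$|\partial_x^k(V_j-U_j)|\lessapprox\tau_j^{3/4}\,U'(x). \tag{3.8}$$
We fix $J_0$ so large that $\sum_{j\ge J_0}|\partial_x(V_j-U_j)|\le|U'|/4$.

### 3.4. The endpoint $x=L$

Fix $x_{J_0-3}<p_0<p_1<p_2<p_3<x_*$. Let $b_0$ and $g$ be smooth on $(-\infty,L]$, zero for $x\le p_0$, and such that
$$b_0=\frac{\nu_0U''-U'''}{U'},\qquad g=U''\qquad\text{on }[p_1,L].$$
On the half-line $x<L$, consider
$$PB+b_0B_x=(\nu-\nu_0)g,\qquad B(L,t)=B_x(L,t)=0,\qquad B(\cdot,0)=0. \tag{3.9}$$
Write $\mathcal X^r=CH^r\cap L^2H^{r+1}$.

**Lemma 3.3.** *Problem (3.9) has a solution in $\mathcal X^{21/8}$, whose norm tends to zero as $J_1\to\infty$.*

*Proof.* Replace $\nu$ by the smooth function $\nu_j$, $j\ge J_1$. After a fixed shift, the spatial operators are maximal dissipative. They have the common domain $\{w\in H^3:w(L)=w'(L)=0\}$ and depend smoothly on $t$. By Kato's theorem [14, Chapter 5], there is a solution $B_j\in CH^3\cap C^1L^2$.

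The energy estimate bounds the $\mathcal X^0$ norm of a solution by the $L^2$ norm of its initial datum and the $L^1L^2$ norm of its source, uniformly in $j$. Thus $\|B_j\|_{\mathcal X^0}\le C$. Applied to difference quotients in time, it gives
$$\|\partial_tB_j\|_{\mathcal X^0}\le C\|\nu_j'\|_{L^1}(1+\|B_j\|_{\mathcal X^2}).$$
Here $\|\nu_j'\|_{L^1}\le2\sum_{J_1\le i\le j}n_iM_i\le\xi_j^{1/40}$. The equation and interpolation now yield
$$\|B_j\|_{\mathcal X^3}\le C\xi_j^{1/40}\big(1+\|B_j\|_{\mathcal X^3}^{2/3}\big),\qquad\text{so}\qquad\|B_j\|_{\mathcal X^3}\le C\xi_j^{1/10}.$$

Put $B_{J_1-1}=0$. The difference $B_j-B_{j-1}$ solves the equation with viscosity $\nu_j$ and source $\mu_j(g+\partial_x^2B_{j-1})$. By (3.2), its $\mathcal X^0$ norm is at most $C\xi_j^{-7/5}$. By interpolation, its $\mathcal X^{21/8}$ norm is at most $C\xi_j^{-7/80}$. Summing over $j\ge J_1$ proves the lemma. ∎

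Let $U_*=U-\sum_{j\ge J_0}U_j$. Let $\chi_*$ be smooth, with $\chi_*=0$ for $x\le p_1$ and $\chi_*=1$ for $x\ge p_2$. Since $(P+b_0\partial_x)(U+B)=0$ on $[p_1,L]$, we have
$$(P+b_0\partial_x)(U_*+\chi_*B)=f_0+(\nu-\nu_0)f_1,$$
where
$$f_0=(\partial_x^3-\nu_0\partial_x^2+b_0\partial_x)U_*+[\partial_x^3-\nu_0\partial_x^2+b_0\partial_x,\chi_*]B,\qquad f_1=\chi_*g-U_*''-[\partial_x^2,\chi_*]B.$$
Both functions are supported in $[x_{J_0},p_2]$. They are bounded in $\mathcal X^{5/8}$ and $CH^{13/8}$ respectively as $J_1\to\infty$.

Let $f_{1,j}$ be the spatial mollification of $f_1$ at scale $\xi_j^{-1/10}$, and put $F=\sum_j\mu_jf_{1,j}$. Then
$$\|F\|_{L^1H^6}\le C\sum_{j\ge J_1}\xi_j^{-1}.$$
The series $(\nu-\nu_0)f_1-F=\sum_j\mu_j(f_1-f_{1,j})$ converges in $CH^1$, because $\sum M_j\xi_j^{-1/16}<\infty$. Define
$$V_*=U_*+\chi_*B-K_{J_1}F,\qquad V=V_*+\sum_{j\ge J_0}V_j.$$
By Lemma 3.1, $(P+b_0\partial_x)V_*$ belongs to $C(\overline Q)\cap L^2H^1$. For large $J_1$ it is supported in $x_{J_0+1}\le x<p_3$. Also $V_*-U_*\to0$ in $CH^2$ as $J_1\to\infty$. Hence, for large $J_1$,
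$$V_x\ge\tfrac12U'\ \text{ on }(a,p_3]\times[0,T],\qquad V(L,t)=V_x(L,t)=0. \tag{3.10}$$

### 3.5. Removal of the pulses

The pulses are not small compared with $V_x$. We remove those of level $j\ge J_1$, each inside its own box
$$\mathcal Q=[x_{j+7},x_{j-2n}]\times I_{jl}.$$
Two boxes can overlap in space only if their levels differ by at most $2n+7\le m$. So the boxes are pairwise disjoint, and each meets only its own pulse.

Fix a box, and drop the indices from $\xi,\rho,\kappa,D,Z$. Put $t_1=t_{jl}$, $t_0=t_1-D/(3\xi^2)$, and
$$\theta_0=\theta\Big(\frac{t-t_0}\kappa\Big),\qquad \theta_1=\theta\big(\xi^{40}(t-t_1)\big),\qquad \theta_2=1-\theta\Big(\frac{t-t_1-2\kappa}\kappa\Big).$$
In $\mathcal Q$ we have $PV=\theta_1'Z+r$, where $r=\sum_{i=j-2n-2}^{j+9}r_i$ is negligible. By (3.8), $|\partial_x^kV|\lessapprox U'$ there. The *core* of the box is
$$\mathcal Q^\circ=(x_{j+4},x_{j-2n+3})\times(t_0+\kappa,\,t_1+2\kappa).$$

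**Lemma 3.4.** *There are real functions $w$ and $b^\sharp$, supported in $\mathcal Q$, with $\|w\|_{CH^4}\lessapprox\rho^{3/4}\xi^4$ and $\|b^\sharp\|_{CH^2}\le C\xi^{-7}$, such that*
$$R=P(V+w)+b^\sharp(V+w)_x$$
*has the following properties. The functions $R$ and $R_x$ are continuous, $R=PV$ on $\partial\mathcal Q$, and $R=0$ in $\mathcal Q^\circ$. Moreover,*
$$|w_x|+|w_{xx}|+|R|+|R_x|\le C\xi^{-7}U'\quad\text{in }\mathcal Q\setminus\mathcal Q^\circ. \tag{3.11}$$

*Proof.* *Step 1. The packet.* Let $\chi^\sharp$ equal $1$ on $[x_{j+2},x_{j-2}]$ and be supported in $[x_{j+3},x_{j-3}]$. Define
$$c(t)=\operatorname{Re}S(t,t_0)\big[\rho^{3/4}e^{\mathrm i\xi x}\chi^\sharp(x-D)\big].$$
At time $t_1$ this packet has moved a distance $D$ to the left. Lemma 3.2 and the first inequality in (3.4) give
$$c_x(t_1)=\operatorname{Re}(\Gamma Ge^{\mathrm i\xi x}),\qquad \rho^{3/4}\le|\Gamma|\le\rho^{3/4}\xi,\qquad \|G-\chi^\sharp\|_{H^k}\lessapprox\xi^{-1/2},$$
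where $\Gamma$ is a complex constant. In particular $|G|\ge1/2$ on the support of $z:=Z(t_1)$. Put
$$\beta=\frac{2z\,c_x(t_1)}{|\Gamma G|^2},\qquad b^\sharp=-\theta_1'\beta,\qquad \tilde c(t)=\operatorname{Re}S(t,t_1)\Big[e^{2\mathrm i\xi x}\,z\,\frac{\Gamma^2G^2}{|\Gamma G|^2}\Big].$$
These choices give the exact identity
$$\beta\,c_x(t_1)=z+\tilde c(t_1). \tag{3.12}$$
Since $\rho^{1/4}=\xi^{-50}$, (3.1) gives
$$\|\beta\|_{H^k}\lessapprox\rho_{j-1}|\Gamma|^{-1}\xi^k,\qquad \|\beta\|_{H^k}\le C_k\xi^{k-49}.$$
This proves the bound on $b^\sharp$, and also $\|b^\sharp\|_{L^1H^9}\le1$.

*Step 2. An exact correction.* Let
$$f=\theta_1'\big[Z+\tilde c-\beta(V+c+\theta_1\tilde c)_x\big].$$
On the support of $\theta_1'$ we have $(t-t_1)^{3/4}\le\xi^{-30}$. By (3.6) and the algebra property of $H^8$, the following hold there:
$$\|Z(t)-z\|_{H^8}+\|\tilde c(t)-\tilde c(t_1)\|_{H^8}\lessapprox\rho_{j-1}\xi^{-19},$$
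$$\|\beta(c_x(t)-c_x(t_1))\|_{H^8}\lessapprox\rho_{j-1}|\Gamma|^{-1}\xi^8\cdot\xi^{-30}|\Gamma|\xi^{11}=\rho_{j-1}\xi^{-11},$$
$$\|\beta(V+\theta_1\tilde c)_x\|_{H^8}\lessapprox\rho_{j-2}\xi^{-32}.$$
With (3.12) and (3.1), this gives $\|f\|_{L^1H^8}\le C\rho\xi^{-10}$.

Solve on the line
$$PW^\flat+b^\sharp W^\flat_x=-f-\theta_0r,\qquad W^\flat(t_0)=0.$$
The $H^8$ energy estimate, in which the viscous term has a favorable sign, yields
$$\|W^\flat\|_{CH^8}\le C\rho\xi^{-10}. \tag{3.13}$$
The function $W=\theta_0c+\theta_1\tilde c+W^\flat$ satisfies
$$PW=\theta_0'c-\theta_1'Z-b^\sharp(V+W)_x-\theta_0r. \tag{3.14}$$

*Step 3. Localization.* Let $\chi$ equal $1$ on $[x_{j+5},x_{j-2n+2}]$ and be supported in $[x_{j+6},x_{j-2n+1}]$. Set $w=\theta_2\,\mathcal C_\chi W$. Then $w=W$ in the core, which contains the supports of $\theta_1'Z$ and $b^\sharp$. By (3.14),
$$R=(1-\theta_0\theta_2\chi)r+\theta_0'\chi c+\theta_2(P\mathcal C_\chi W-\chi PW)+\theta_2'\,\mathcal C_\chi W. \tag{3.15}$$
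This function is continuous, vanishes in the core, and equals $r$ on $\partial\mathcal Q$.

We use Lemma 3.2 in each of the three parts of $\mathcal Q\setminus\mathcal Q^\circ$.

- *The sides.* After time $t_1$, the packets $c$ and $\tilde c$ move left by at most $0.3d_j$ and $1.2d_j$ respectively. So both are negligible outside $(x_{j+4},x_{j-2n+3})$ throughout the window.
- *The times $t\ge t_1+2\kappa$.* By the second inequality in (3.4), both packets are $\lessapprox\rho^{3/4}\xi^{8-100}\le\rho\xi^{-10}$ in $H^8$.
- *The times $t\le t_0+\kappa$.* The packet $c$ has moved by at most $d_j/10$, so it is negligible for $x\le x_{j-n}$. For $x\ge x_{j-n}$ we have $U'\ge\rho_{j-n}=\rho^{1/2}$, whereas $\|c\|_{H^3}\lessapprox\rho^{1/2}\xi^{-47}$.

Finally, $|\theta_0'|+|\theta_2'|\lessapprox\xi^2$, and $U'\ge\rho\xi^{-0.7}$ in $\mathcal Q$. Together with (3.5), (3.13) and (3.15), these facts prove (3.11). The bound on $\|w\|_{CH^4}$ follows from (3.5), (3.13) and the sizes of the two packets. ∎

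### 3.6. Proof of Theorem 1.1

Let $u$ be $V$ plus the sum of all the functions $w$, extended by zero to $x\le a$. Now let $b^\sharp$ denote the sum of the coefficients of all boxes. At each time there is at most one box of each level. Hence the series converge in $CH^4$ and $CH^2$ respectively, and $u\in CH^2\cap L^2H^3$. The function $u$ satisfies (1.2), with zero derivative at both ends.

For $x>a$, put $R=Pu+(b_0+b^\sharp)u_x$. This function is continuous and locally in $L^2H^1$. It vanishes in the cores and for $x\ge p_3$. The finitely many pulses of levels below $J_1$ are simply part of $R$.

By (3.10) and (3.11), $u_x\ge U'/4$ on $(a,p_3]\times[0,T]$ outside the cores. Define
$$b=b_0+b^\sharp-\frac{R}{\max\{u_x,\,U'/4\}}\quad\text{for }a<x\le p_3,$$
and $b=b_0$ elsewhere. Then $Pu+bu_x=0$ for $x\ne a$. Since $u\in L^2H^3$, the equation holds in $Q$.

In a box of level $j$, Lemma 3.4 gives $|b|+|b_x|\lessapprox\xi_j^{-7}$. Outside the boxes and near $a$, $R$ is the sum of the negligible terms $r_i$. Thus $b$ and $b_x$ tend uniformly to zero as $x\downarrow a$, and $b\in C(\overline Q)\cap L^2H^1$.

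By (3.10), $u_x(p_1,t)>0$ for all $t$. Undoing the reflection gives $\varphi$ and $\overline y$. If $\omega\subset(\ell,L)$, identity (2.7) shows that $\int y\varphi\,dx$ takes the same value at $t=0$ and $t=T$, whatever the control. This excludes both null and approximate controllability.

To obtain (1.6), perform the construction with $5\Phi$ in place of $\Phi$. Let $u^\lambda$ solve (2.1) with viscosity $\min\{\nu,\lambda\}$ and the same initial datum as $u$. The difference $u-u^\lambda$ solves that equation with source $(\nu-\lambda)_+u_{xx}$. By (2.3) and (2.5),
$$\|u-u^\lambda\|_{CL^2}\le Ce^{-5\Phi(\lambda)/4}.$$
Since $u$ vanishes on the control region and $u(T)\ne0$, the best constant in (1.5) is at least $ce^{5\Phi(\lambda)/4}$. ∎

## 4. Carleman inequality

Treating the viscous term as a perturbation, as in [3], requires a Carleman parameter $s\gtrsim\|\nu\|_{L^\infty}^2$. To reach the threshold we need $s\gtrsim\|\nu\|_{L^\infty}$. We obtain this by letting the weight depend on $\nu$.

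**Proposition 4.1.** *There are absolute constants $\epsilon_0,s_0,C>0$ with the following property. Let $s\ge s_0$, and let $\nu$ be measurable, of either sign, with $|\nu|\le\epsilon_0s$. On the rectangle $|x|\le1$, $|t|\le10s^{-2}$ there is a function $\phi$, increasing in $x$, such that*
$$\Big|\frac\phi s-X+\frac{X^2}{16}\Big|\le\frac1{100},\qquad X=x+\frac3{200}s^4t^2, \tag{4.1}$$
*and*
$$s\iint e^{-2\phi}w_{xx}^2\le C\iint e^{-2\phi}|Pw|^2 \tag{4.2}$$
*for every $w\in L^2H^2$ that has compact support inside the rectangle and satisfies $Pw\in L^2$.*

*Proof.* *Step 1. The weight.* Put $\eta(t)=s^4t/100$, and solve
$$\phi_t=\tfrac23\nu\phi_x^2+(3\phi_x-\nu)\eta,\qquad \phi(x,0)=s(x-x^2/16)$$
among polynomials of degree two in $x$. For $\nu=0$ the solution is $s(X-X^2/16)$. In the variables $\phi/s$, $\nu/s$ and $s^2t$, the equation is a system of three ordinary differential equations that does not involve $s$. For small $\epsilon_0\le1/100$, Gronwall's lemma gives existence and (4.1), together with the same bound for the first two $x$-derivatives. Thus $\zeta=\phi_x$ and $\alpha(t)=-\phi_{xx}$ satisfy
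$$0.67s\le\zeta\le1.14s,\qquad 0.11s\le\alpha\le0.14s.$$

*Step 2. The conjugated operator.* By mollification in $x$, we may assume that $w$ is smooth in $x$ and $H^1$ in $t$. Put
$$z=e^{-\phi}w,\qquad r=3\zeta^2-2\nu\zeta,\qquad k=\tfrac13\zeta^2+\eta,\qquad \mathcal M=z_{xx}+kz.$$
The equation for $\phi$ says that $\phi_t+\zeta^3-\nu\zeta^2=(3\zeta-\nu)k$. Consequently
$$e^{-\phi}Pw=z_t+z_{xxx}+(r-3\alpha)z_x+\tfrac12r_xz+(3\zeta-\nu)\mathcal M.$$

*Step 3. The estimate.* Multiply by $\mathcal M$ and integrate by parts. Since $k_{xxx}=r_{xxx}=0$,
$$\iint\mathcal Me^{-\phi}Pw=\iint(3\zeta-\nu)\mathcal M^2+\big(\tfrac32k_x-r_x\big)z_x^2-\tfrac12\big(k_t+(r-3\alpha)k_x\big)z^2.$$
No derivative of $\nu$ appears. We have $k_x=-\frac23\alpha\zeta$, $r_x=-\alpha(6\zeta-2\nu)$ and $\zeta_t=-\alpha(\frac43\nu\zeta+3\eta)$. So the coefficients of $z_x^2$ and $z^2$ are, respectively,
$$\alpha(5\zeta-2\nu)\qquad\text{and}\qquad\alpha\zeta\big(\zeta^2-\tfrac29\nu\zeta+\eta-\alpha\big)-\frac{s^4}{200}.$$
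Since $|\eta|\le s^2/10$, they are at least $s^2/4$ and $s^4/100$ for large $s$. The Cauchy–Schwarz inequality gives
$$\iint s^2\mathcal M^2+s^3z_x^2+s^5z^2\le C\iint e^{-2\phi}|Pw|^2.$$
Now $e^{-\phi}w_{xx}=\mathcal M+2\zeta z_x+(\zeta^2-\alpha-k)z$, and (4.2) follows. ∎

**Proposition 4.2.** *Assume that $\int_1^\infty\Phi(\lambda)\lambda^{-2}d\lambda=\infty$, $\nu\in\mathcal V_\Phi$ and $b\in Y$. If a solution of (2.1) on a time interval vanishes in $\omega$ throughout that interval, then it is zero.*

*Proof.* Fix a compact interval $I_0$ inside the open time interval, a point $x_0\in\omega$, and $x_1\in(x_0,L)$. By Lemma 2.2 and interpolation, $u_x\in L^{2/(1-\sigma)}(I_0;L^2)$. Put $\gamma=\sigma/4$. Then (2.3) gives
$$\|(\nu-\lambda)_+u_x\|_{L^2((0,L)\times I_0)}\le Ce^{-\gamma\Phi(\lambda)}. \tag{4.3}$$
Let $w=\int_{x_0}^xu$ for $x\ge x_0$, and $w=0$ for $x<x_0$. Let $P_\lambda$ be the operator with viscosity $\min\{\nu,\lambda\}$. Then
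$$P_\lambda w=f+(\nu-\lambda)_+w_{xx},\qquad |f(x,t)|\le\|b(t)\|\,\|w_{xx}(t)\|_{L^2(-\infty,x)}, \tag{4.4}$$
where $f=-\int_{-\infty}^xb\,w_{xx}$.

*Step 1. One propagation step.* Set
$$\mathfrak m(x,I)=\|u_x\|_{L^2((x_0,x)\times I)},\qquad d(h)=\min\Big\{1,\ L-x_1,\ \frac{\epsilon_0\gamma h}{\Psi(h)}\Big\}.$$
We claim that for large $h$, for $x\in[x_0,x_1]$ and for any interval $I\subset I_0$,
$$\mathfrak m(x,I)\le e^{-h}\quad\Longrightarrow\quad\mathfrak m\big(x+d(h)/4,\,I'\big)\le e^{-\gamma h/3}. \tag{4.5}$$
Here $I'$ is $I$ shortened by $10(\gamma h)^{-2}$ at each end.

Take $s=\gamma h$, $\lambda=\Psi(h)$, $d=d(h)$ and $t_*\in I'$. Move $(x,t_*)$ to the origin, and rescale space by $d$ and time by $d^3$. The truncated viscosity is now at most $d\lambda\le\epsilon_0s$, so Proposition 4.1 applies. The bound on $f$ in (4.4) persists with a uniform constant. Since $1/d\le Ch$, rescaling changes norms only by powers of $h$.

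Apply (4.2) to $\chi w$, where $\chi=\chi_1(x)\chi_2(X)$. Here $\chi_1$ vanishes for $x\le-1/4$ and equals $1$ for $x\ge0$, while $\chi_2$ equals $1$ for $X\le0.8$ and vanishes for $X\ge0.9$. By (4.1):

- $\phi\ge-0.27s$ on $\operatorname{supp}\chi$;
- $\phi\ge0.75s$ where $X\ge0.8$;
- $\phi\le0.28s$ and $\chi=1$ on the rectangle $\mathcal G=\{0\le x\le1/4,\ |t|\le s^{-2}\}$.

The commutator $[P_\lambda,\chi]w$ is supported in $\{x\le0\}\cup\{X\ge0.8\}$. On $\{x\le0\}$, the $L^2H^2$ norm of $w$ is at most $Ch^Ce^{-h}$, by hypothesis. Because $\phi$ increases in $x$, (4.4) also gives
$$\|e^{-\phi}\chi f\|_{L^2}\le C\|e^{-\phi}(\chi w)_{xx}\|_{L^2}+Ch^C\big(e^{0.27s-h}+e^{-0.75s}\big).$$
The first term on the right is absorbed by the left side of (4.2). Using (4.3) for the truncation error, we obtain
$$\|w_{xx}\|_{L^2(\mathcal G)}\le Ch^C\big(e^{0.55s}(e^{-h}+e^{-s})+e^{-0.47s}\big)\le Ch^Ce^{-0.45s}.$$
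At most $Ch^C$ choices of $t_*$ are needed to cover $I'$. This proves (4.5).

*Step 2. Iteration.* Fix a large $h_*$ and put $h_k=(3/\gamma)^kh_*$. By (2.2), $\sum_kd(h_k)=\infty$. Choose $K$ with $\sum_{k=1}^Kd(h_k)/4>x_1-x_0$. Starting from $\mathfrak m(x_0,I_0)=0$, apply (4.5) with $h=h_K,h_{K-1},\dots$ until $x_1$ is passed. We get $\mathfrak m(x_1,I'')\le e^{-h_*}$, where $I''$ is $I_0$ shortened by at most $Ch_*^{-2}$. Letting $h_*\to\infty$ shows that $u=0$ on $(x_0,x_1)\times I_0$.

For the region to the left of $x_0$, reflect $(x,t)\mapsto(-x,-t)$. This changes the sign of $\nu$, which Proposition 4.1 allows, and preserves (4.3). ∎

## 5. Null controllability of the linearized system

We prove Theorem 1.2(a). Approximate controllability follows from Proposition 4.2 and (2.7). For null controllability it suffices to prove
$$\|u(T)\|^2\le C\,\mathcal O,\qquad \mathcal O=\iint_{\omega\times(0,T)}u^2, \tag{5.1}$$
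for solutions of (2.1), uniformly for $b$ in a bounded subset of $Y$. We use the compactness–uniqueness method, as in [15], near a Lebesgue point of $\nu$.

*Step 1. A doubling inequality.* Let $t_0\in(0,T)$ be a Lebesgue point of $\nu$, and put $M=\nu(t_0)$. Choose an interval $\omega_0\Subset\omega$. Choose a smooth $\psi>0$ that equals $e^{-2Mx/3}$ to the left of $\omega_0$ and $e^{-2M(x-L)/3}$ to its right. Then $\psi(0)=\psi(L)$, and $3\psi'+2M\psi=0$ outside $\omega_0$.

Put $E(\tau)=\int\psi u(x,t_0+\tau)^2dx$ and $I=(t_0+2\tau,t_0+4\tau)$. By (2.5), (2.6) and the inclusion $Y\subset L^4L^\infty$,
$$E(2\tau)\le E(4\tau)+C\int_I\big(\|u_x\|_{L^2(\omega_0)}^2+|\nu-M|\,\|u_x\|^2\big)+C\tau^{1/4}E(\tau).$$
For $J=\omega_0$ and $J=(0,L)$, and for $\epsilon\tau\le1$, interpolation gives
$$\|u_x\|_{L^2(J)}^2\le C(\epsilon\tau)^\sigma\|u\|_{H^{1+\sigma}}^2+C(\epsilon\tau)^{-1}\|u\|_{L^2(J)}^2.$$
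We have $1+|\nu-M|\le C\nu$ and $\int_I|\nu-M|=o(\tau)$. Lemma 2.2 therefore yields, as $\tau\to0$,
$$E(2\tau)\le E(4\tau)+C\big(\epsilon^\sigma+\epsilon^{-1}o(1)\big)E(\tau)+C(\epsilon\tau)^{-1}\mathcal O.$$
Choose $\epsilon$ small, and then $\tau_*$ small. The bounded sequence $E_k=E(2^{-k}\tau_*)$ then satisfies
$$E_{k+1}\le E_k+\tfrac1{16}E_{k+2}+C2^k\mathcal O,\qquad k\ge0.$$
Multiply by $4^{-k-1}$ and sum over $k$. The finite quantity $\mathcal S=\sum_{k\ge1}4^{-k}E_k$ obeys $\mathcal S\le\frac14E_0+\frac12\mathcal S+C\mathcal O$. With $t'=t_0+\tau_*/2$ and $t''=t_0+\tau_*$, it follows that
$$\|u(t')\|^2\le C\|u(t'')\|^2+C\mathcal O. \tag{5.2}$$

*Step 2. Compactness.* Suppose that (5.1) fails. By (2.5), there are coefficients $b_k$, bounded in $Y$, and solutions $u_k$ with $\|u_k(t'')\|=1$ and $\mathcal O_k\to0$.

By (5.2) and (2.5), on $(t',t'')$ the functions $u_k$ are bounded in the solution class, and $\|u_k(t)\|\ge c>0$. Their time derivatives are bounded in $L^1(t',t'';D(A)')$. By the Aubin–Lions–Simon lemma [17], a subsequence converges strongly in $L^2((0,L)\times(t',t''))$ to some $u\ne0$.

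We may also assume that $b_k\rightharpoonup b\in Y$ weakly in $L^2H^1$. Writing $b_ku_{k,x}=(b_ku_k)_x-b_{k,x}u_k$, we pass to the limit in the equation. Thus $u$ solves (2.1) on $(t',t'')$ and vanishes in $\omega$. This contradicts Proposition 4.2. ∎

## 6. Local exact controllability to trajectories

We prove Theorem 1.2(b). The difference $z=y-\overline y$ must satisfy (1.2) and
$$Pz+\big((\overline y+\tfrac12z)z\big)_x=v1_\omega,\qquad z(\cdot,0)=z_0:=y_0-\overline y(\cdot,0),\qquad z(\cdot,T)=0.$$
Let $\mathcal Z$ be the closed unit ball of $Y$. It is closed and convex in $L^2(Q)$. By part (a), there is $\mathcal K_*$ such that $\mathcal K(\nu,\overline y+\tilde z/2)\le\mathcal K_*$ for all $\tilde z\in\mathcal Z$.

For $\tilde z\in\mathcal Z$, let $\mathcal T(\tilde z)$ be the set of solutions of
$$Pz+\big((\overline y+\tfrac12\tilde z)z\big)_x=v1_\omega,\qquad z(\cdot,0)=z_0,\qquad z(\cdot,T)=0,$$
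with (1.2), over all controls such that $\|v\|_{L^2}\le\mathcal K_*\|z_0\|$. This set is nonempty and convex. By (2.5), its elements satisfy $\|z\|_Y\le C\|z_0\|$. So it lies in $\mathcal Z$ when $\|z_0\|\le\delta$ and $\delta$ is small.

As in Section 5, all these sets lie in one compact subset of $L^2(Q)$. The graph of $\mathcal T$ is closed. Indeed, if $\tilde z_k$ and $z_k\in\mathcal T(\tilde z_k)$ converge in $L^2(Q)$, then their products converge in $L^1(Q)$, and a subsequence of the controls converges weakly. The weak formulation, including the conditions at $t=0$ and $t=T$, passes to the limit.

Kakutani's fixed point theorem gives $z\in\mathcal T(z)$. Then $y=\overline y+z$ is the required solution. ∎
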